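# Zero Entropy in the Prior: Two-Player Discrete Fictitious Play Away from Double Indifference

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Continuous fictitious play is the small-step limit of the discrete process on bounded time intervals, and it can be chaotic. We compare the two processes on an infinite horizon. We treat nondegenerate two-player games, with ties broken by smallest index, and paths that stay away from the beliefs at which both players are indifferent.

In every such game the discrete process has zero entropy as a function of the prior: a bounded set of priors generates only $T^{o(1)}$ plays of length $T$ that keep a fixed distance from those beliefs. For a given prior and almost every game, a change of size $\delta$ in the prior alters no move of such a path for at least $\exp(\delta^{-1+o(1)})$ rounds. Almost no chaotic continuous solution of this kind is approximated for all time by a discrete path, whatever its step size and initial belief. Yet discrete paths need not be simple. For almost every game in an open set of $5\times5$ games, the classical process started at a specified pure profile generates a sequence of positive entropy.

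**Keywords:** Games, Fictitious Play, Entropy, Discretization, Bounded Rationality.

## 1. INTRODUCTION

A learning rule turns a game into a dynamical system, and one may ask how strongly the resulting play depends on what the players believed at the outset. For the fictitious play of Brown (1951) and Robinson (1951), such questions are usually studied in continuous time.

In *Game Dynamics and Bounded Rationality*, Gottinger justifies this passage. He shows that discrete paths converge, as the step size vanishes, to any continuous solution with finitely many generic switches. One hypothesis is that the solution avoids the set $D_{22}$ where two players are indifferent at once. The result covers bounded time intervals and convergence to a pure equilibrium. The general relation between the two processes is left open.

Benaïm, Hofbauer and Sorin (2005) supply one direction of that relation: limit sets of the discrete process are internally chain transitive for the continuous one. This does not say which continuous solutions the discrete process can follow. That question matters because the continuous process can be chaotic (Cowan, 1992; Sparrow, van Strien and Harris, 2008; van Strien and Sparrow, 2011). One would expect a fine discretization to inherit its sensitivity to initial beliefs, especially since the discretization error at time $t$ is only of order $1/t$.

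We show that away from $D_{22}$ it does not. Throughout, there are two players and ties go to the smallest index. Call a path *separated* if its beliefs have no limit point in $D_{22}$.

1. In every nondegenerate game, the number of plays generated by a bounded set of priors grows subexponentially in the number of switches, apart from a bounded factor for each close approach to $D_{22}$ (Theorem 3.3).
2. Fix a prior. For almost every game in which its path is separated, a small change $\delta$ of the prior alters no move for $\exp(\delta^{-1+\varepsilon})$ rounds (Theorem 4.1).
3. In every nondegenerate game, almost every separated continuous solution of positive local entropy is approximated for all time by no discrete path. This holds for all step sizes and all initial beliefs at once (Theorem 5.1).
4. There is an open set of $5\times5$ games in which the last statement applies to almost every belief in an open set. For almost every game in this set, the discrete path from a specified start has positive entropy as a sequence (Theorem 6.1).

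The first result is related to the zero entropy theorems for piecewise isometries of Gutkin and Haydn (1997) and Buzzi (2001). We borrow their plan of bounding how a small set can be cut in a fixed number of steps. Their theorems count rounds, however. A separated path switches only $O(\log T)$ times in $T$ rounds, and a chaotic continuous process has only polynomially many distinguishable orbits up to time $T$. Even a polynomial bound in $T$ would therefore not suffice. The new point is that nearby discrete paths differ by short integer vectors, so essentially only one of them can come very close to a tie during a given run.

Complicated orbits without exponential sensitivity are known elsewhere as pseudochaos (Chirikov and Vivaldi, 1999). We know of no earlier proof that discrete fictitious play generates sequences of positive entropy on a set of games of positive measure.

Section 2 sets up the models. Sections 3 to 6 prove the four results in order, and Section 7 concludes.

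## 2. THE DISCRETE AND CONTINUOUS FICTITIOUS PLAY MODELS

The players have $n_1,n_2\ge2$ actions. At the profile $(a,b)$ they receive $A_{ab}$ and $B_{ba}$. We write $S$ for the product of the two strategy simplices and $|\cdot|$ for the $\ell^1$ norm.

**Definition.** A *state* is a pair $Z=(X,Y)$ of nonnegative vectors of counts with a common *mass* $m=|X|=|Y|>0$. Its *belief* is $Z/m\in S$. The *scores* of the actions $a$ and $b$ are $(AY)_a$ and $(BX)_b$. The difference between the scores of two actions of one player is a linear form $\alpha$ in the opponent's counts, called a *comparison form*.

**Definition.** The game is *nondegenerate* if no comparison form has a zero coefficient.

This is the hypothesis of Gottinger's Theorem 3.3. For such a game, fix an integer $L$ so that all these coefficients have absolute value in $[1/L,L]$.

**Definition.** The *path* from the *prior* $Z_0$ is
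$$Z_{s+1}=Z_s+(e_{a_s},e_{b_s}),\qquad s=0,1,\dots,$$
where $a_s$ and $b_s$ are the actions of smallest index among those of highest score at $Z_s$. Its mass is $m_s=m_0+s$.

The process with step size $h$ is $\psi_h(hm_s)=Z_s/m_s$, interpolated linearly. Reducing the step size thus amounts to enlarging the prior.

A *continuous solution* is a curve $\phi:[1,\infty)\to S$ such that $Z(t)=t\phi(t)$ moves with velocity $(e_a,e_b)$, where $a,b$ are best replies.

**Definition.** The *lead* $g_i(Z)$ of player $i$ is the highest score minus the second highest. Put $g=\max(g_1,g_2)$, so that $D_{22}=\{x\in S:g(x)=0\}$. A path is *$\eta$-separated* if $g(Z_s)\ge\eta m_s$ for all $s$. A path or continuous solution is *separated* if $g$ has positive lower limit along its beliefs.

Each $g_i$ is homogeneous and is $L$-Lipschitz in the opponent's counts. Outside $D_{22}$, one player's action is locally constant, so the other's scores are affine in time with distinct slopes. A continuous solution is therefore unique as long as it avoids $D_{22}$.

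**Definition.** A *run* is a maximal interval of rounds with a constant profile, within the segment of path under discussion. It is *$R$-clear* if $g\ge R$ in its first round.

When a player switches, the score of the new action minus that of the old one passes from $\le0$ to $\ge0$. So the new action pays at least as much against the opponent's last action. This is the *improvement principle* (Monderer and Sela, 1997).

**Lemma 2.1.** Let the game be nondegenerate and let $T\ge1$. Suppose $g(Z_s)\ge\eta m_s$ in the rounds with $T\le m_s\le2T$. Then these rounds contain at most $q=\max(n_1,n_2)\lceil2L/\eta\rceil$ runs.

*Proof.* A player with lead at least $\eta T$ keeps the same action for $\lceil\eta T/L\rceil$ rounds. During these rounds the other player cannot return to an abandoned action, by the improvement principle and nondegeneracy. There are at most $2T$ rounds in all, so $\lceil2L/\eta\rceil$ such windows cover them. ∎

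## 3. THE ZERO ENTROPY THEOREM

In this section the game is nondegenerate and $K=50L^5$.

**Definition.** An *approximate path* is defined like a path, except that each player may use any action whose score is within $1$ of the highest.

**Lemma 3.1.** Suppose the rounds $0\le s<s^*\le\infty$ of a path $Z_s$ consist of at most $j$ runs, all $K^j$-clear. Then every approximate path with $|Z_0'-Z_0|\le1$ satisfies $|Z_s'-Z_s|\le K^j$ in these rounds.

*Proof.* Consider a run with rounds $s_0,\dots,s_1$, where $s_1\le\infty$. Suppose $|Z'_{s_0}-Z_{s_0}|\le\rho$ with $\rho\ge1$, and, say, $g_2(Z_{s_0})\ge K\rho$. By induction on the runs, it suffices to show that the distance stays at most $K\rho$ through round $s_1+1$.

Along the run, the advantage of a played action over any alternative is nonnegative and affine in $s$, with slope at least $1/L$ in absolute value. Hence
$$g_i(Z_s)\ge\min(s-s_0,\ s_1-s)/L,\qquad i=1,2.\tag{3.1}$$
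Player 1 makes the same move on both paths whenever $g_1(Z_s)>1+L|Y_s'-Y_s|$. The corresponding statement holds for player 2.

Put $w=8L^4\rho$ and consider the rounds with $s_1-s>w$. We claim that in these rounds player 2 always makes the same move on both paths, and that player 1 does so unless $s-s_0\le2L^2\rho$.

Suppose this is true before round $s$. Then player 1 has differed at most $3L^2\rho$ times, so
$$|Y_s'-Y_s|\le\rho,\qquad |Z_s'-Z_s|\le7L^2\rho.$$
The claim for player 1 follows from (3.1). For player 2 it suffices that $g_2(Z_s)>8L^3\rho$. If $s-s_0>w$, this follows from (3.1). Otherwise $g_2(Z_s)\ge K\rho-Lw>8L^3\rho$. The claim is proved.

At most $w+1\le9L^4\rho$ rounds remain, and each adds at most $4$ to the distance. The total is at most $43L^4\rho\le K\rho$. ∎

**Lemma 3.2.** In the situation of Lemma 3.1, let $\alpha$ be a comparison form of player 1. Consider all vectors $Y_s'$ with $s<s^*$ and $|\alpha\cdot Y_s'|\le1$, taken from all the approximate paths in that lemma. They can be covered by $j$ sets of diameter at most $K^{j+1}$. The same holds for player 2.

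*Proof.* For such a vector, $|\alpha\cdot Y_s|\le2LK^j$. Along one run of the reference path, $\alpha\cdot Y_s$ is an arithmetic progression with step at least $1/L$ in absolute value. Two such rounds in the same run are thus at most $4L^2K^j$ apart. The corresponding vectors differ by at most $4L^2K^j+2K^j\le K^{j+1}$. ∎

**Definition.** The *$n$-history* of a path lists the profiles and lengths of its first $n$ runs, or of all its runs if there are fewer.

**Theorem 3.3. Zero Entropy in the Prior.** For every nondegenerate game and every $\varepsilon>0$ there are constants $R$ and $C$ with the following property. Let $U$ be any set of priors of diameter at most $1$. The paths from $U$ in which at most $r$ of the first $n$ runs fail to be $R$-clear have at most
$$C\,e^{\varepsilon n+Cr}$$
different $n$-histories.

*Proof.* **Step 1: a crude bound.** Take two priors within distance $1$ that begin with the same profile. If the first run of one of them ends, some comparison form with slope at least $1/L$ has become nonnegative. On the other path, if its first run is still going on, this form is at least $-L$. That run therefore ends within $L^2+1$ further rounds.

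So a set of diameter at most $1$ has at most $C_0=n_1n_2(L^2+2)$ different $1$-histories. Priors with a common history are all translated by the same vector, which preserves their diameter. Hence there are at most $C_0^j$ different $j$-histories.

**Step 2: a small set is cut only polynomially often.** Fix $j$ and put $R=K^j$. Choose $0<\delta\le1/(2L)$ so that, for every comparison form $\alpha$ and every integer vector $M$ with $|M|\le K^{j+1}+1$,
$$\alpha\cdot M=0\quad\text{or}\quad|\alpha\cdot M|>2L\delta.\tag{3.2}$$
This is possible because only finitely many numbers are involved. Let $P=\binom{n_1}2+\binom{n_2}2$.

Let $U'$ be a set of priors of diameter at most $\delta$, for each of which the first $j$ runs are $R$-clear. We claim that $U'$ has at most $(2j+1)^P$ different $j$-histories.

By Step 1 we can choose a reference prior $Z_0\in U'$ whose $j$-history lasts longest, say for $s^*\le\infty$ rounds. The moves before round $s^*$ then determine the $j$-history of every prior in $U'$.

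Let $\alpha$ be a comparison form of player 1. A path from $U'$ has $Y_s'=Y_0'+M$, with $M$ an integer vector. For an $M$ arising in this way with $s<s^*$, call the number $\alpha\cdot M$ *critical* if
$$|\alpha\cdot(Y_0+M)|\le L\delta.$$
If it is not critical, then $\alpha\cdot(Y_0''+M)$ has the same sign for every prior $Z_0''\in U'$.

If it is critical, then $|\alpha\cdot Y_s'|\le2L\delta\le1$, so $Y_s'$ lies in one of the $j$ sets of Lemma 3.2. Two critical vectors $M,M'$ belonging to the same set satisfy
$$|M-M'|\le K^{j+1}+1,\qquad|\alpha\cdot(M-M')|\le2L\delta.$$
By (3.2), $\alpha\cdot M=\alpha\cdot M'$. Thus $\alpha$ has at most $j$ critical numbers.

The number $-\alpha\cdot Y_0'$ has at most $2j+1$ possible positions relative to these, counting equalities. Classify the priors in $U'$ by these positions for all $P$ pairs of actions, treating player 2 in the same way. By induction on $s$, two priors in one class give the same sign to every comparison form in every round $s<s^*$, and so make the same moves. This proves the claim.

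**Step 3: iteration.** Cover $U$ by $C_\delta$ sets of diameter at most $\delta$, where $C_\delta$ does not depend on $U$. Divide the first $n$ runs into $\lfloor n/j\rfloor$ blocks of $j$ runs and a remainder. Call a block bad if it contains a run that is not $R$-clear. There are at most $r$ bad blocks, and at most $2^{n/j}$ choices of their positions.

Fix one covering set, these positions, and the history up to the start of a block. The possible states at that moment form a set of diameter at most $\delta$. Apply Step 2 to the good blocks, and Step 1 to the bad blocks and the remainder. The number of histories is at most
$$C_\delta\,\bigl(2(2j+1)^P\bigr)^{n/j}\,C_0^{\,j(r+1)}.$$
Choose $j$ so large that $2(2j+1)^P\le e^{\varepsilon j}$. ∎

**Corollary 3.4.** For every nondegenerate game and all $\eta,\chi>0$ there is a constant $C$ with the following property. Let $U$ have diameter at most $1$ and consist of priors of mass at least $1$. Then the $\eta$-separated paths from $U$ have at most $CT^\chi$ different sequences of first $T$ moves.

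*Proof.* By Lemma 2.1, the first $T$ rounds meet at most $q(\log_2T+1)$ runs. A run that is not $R$-clear starts at mass below $R/\eta$, so the same lemma bounds the number of such runs by a constant. Apply Theorem 3.3 with $\varepsilon=\chi(\log2)/q$. ∎

## 4. DEPENDENCE ON THE PRIOR IN ALMOST EVERY GAME

For typical payoffs the same lemmas give a much stronger conclusion. "Almost every game" refers to Lebesgue measure on the pairs $(A,B)$.

**Theorem 4.1. Insensitivity to the Prior.** Fix $n_1,n_2$ and a prior $Z_0$. For almost every game in which the path from $Z_0$ is separated, the following hold for every $\varepsilon\in(0,1)$.

(a) For all large $s$, both leads at $Z_s$ are at least $(\log s)^{-1-\varepsilon}$.

(b) For all small $\delta$, every prior within $\delta$ of $Z_0$ produces exactly the same moves as $Z_0$ in the first $\exp(\delta^{-1+\varepsilon})$ rounds.

*Proof.* Call a game *nonresonant* if $\alpha\cdot M\ne0$ for every comparison form $\alpha$ and every nonzero integer vector $M$. Almost every game is nonresonant, and such games are nondegenerate.

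Fix an action $a$, say of player 1. Consider a line of games $G_\mu$ obtained by adding $\mu$ to every payoff of $a$. This adds $\mu m_s$ to its score. Fix $\eta>0$ and $T_0\ge\max(1,m_0)$. Call $\mu$ *good* if the path in $G_\mu$ satisfies $g(Z_s)\ge\eta m_s$ whenever $m_s\ge T_0$.

Let $G_{\mu_0}$ be nonresonant. Choose $L$ valid in a neighbourhood of $\mu_0$, and let $q$ and $K$ be the corresponding constants. Choose $k$ so that, with $j=qk$,
$$2n_1j+1\le2^{k-1}.$$
There are a compact interval $J$ around $\mu_0$ and a number $\gamma\in(0,1]$ such that the comparison forms $\alpha_\mu$ of $G_\mu$ satisfy
$$|\alpha_\mu\cdot M|>2\gamma\qquad(\mu\in J,\ M\text{ integer},\ 0<|M|\le K^{j+1}).\tag{4.1}$$

A *$T$-cell* is a maximal set of $\mu\in J$ that give the same moves in all rounds with $m_s<T$. It is an interval, since it is defined by linear inequalities in $\mu$. Let $Q(T)$ be the number of $T$-cells containing a good parameter. We show that $Q$ grows at most linearly.

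Let $T\ge\max(T_0,K^j/\eta)$ and $T'=2^kT$. Subdivide $J$ by a grid of mesh $\gamma/T'$. This cuts the cells counted by $Q(T)$ into at most $Q(T)+|J|T'/\gamma$ pieces.

Take a piece containing a good parameter $\mu^*$, and consider the rounds with $T\le m_s<T'$. All parameters of the piece enter these rounds at the same state. At a given state their scores differ from those of $G_{\mu^*}$ by at most $\gamma$, so their paths are approximate paths for $G_{\mu^*}$. By Lemma 2.1, the path of $\mu^*$ has at most $j$ runs in these rounds, and they are all $K^j$-clear.

For a vector $Y'$ on one of these paths, the sign of $\alpha_\mu\cdot Y'$ can vary over the piece only if $\alpha$ involves $a$ and $|\alpha_{\mu^*}\cdot Y'|\le\gamma$. All the vectors $Y'$ differ by integer vectors. By (4.1), each of the $j$ sets in Lemma 3.2 contains at most one such $Y'$.

The moves are therefore determined by the signs of at most $n_1j$ affine functions of $\mu$. So the piece meets at most $2n_1j+1\le2^{k-1}$ of the $T'$-cells, and
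$$\frac{Q(T')}{T'}\le\frac12\,\frac{Q(T)}T+\frac{2^{k-1}|J|}\gamma.$$
Hence $Q(T_i)\le CT_i$ along the sequence $T_i=2^{ki}T$.

Put $d_i=i^{-1-\varepsilon/2}/T_i$. The good parameters within $d_i$ of an endpoint of their $T_i$-cell have measure at most $2Ci^{-1-\varepsilon/2}$. By the Borel–Cantelli lemma, for almost every good $\mu\in J$ and all large $i$, the parameter $\mu-d_i$ lies in the same $T_i$-cell as $\mu$.

Suppose $a$ is played in a round with $T_{i-1}\le m_s<T_i$. It remains a best reply when its score is lowered by $d_im_s$. Thus, for large $s$,
$$g_1(Z_s)\ge d_im_s\ge2^{-k}i^{-1-\varepsilon/2}\ge(\log s)^{-1-\varepsilon}.$$

Countably many intervals $J$ cover the nonresonant points of the line. The set of games in which the estimate fails is Borel, so Fubini's theorem applies. Taking all actions of both players, and countably many $\eta$, $T_0$ and $\varepsilon$, proves (a).

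For almost every game no tie ever occurs, since the states lie in a fixed countable set. By (a), both leads are then at least $c\,(\log(s+2))^{-1-\varepsilon}$ for all $s$ and some $c>0$. A prior within $\delta$ of $Z_0$ makes the same moves as long as this bound exceeds $L\delta$. Since $(1-\varepsilon)(1+\varepsilon)<1$, part (b) follows. ∎

## 5. APPROXIMATING THE CONTINUOUS DYNAMICS ON AN INFINITE HORIZON

Let the game be nondegenerate. Let $S_*$ be the set of beliefs $x$ whose continuous solution $\phi_x$, with $\phi_x(1)=x$, exists for all time and avoids $D_{22}$. Let $\nu$ be any finite Borel measure on $S$, extended to all sets as an outer measure.

**Definition.** For $x\in S_*$ put
$$B_T(x,\varepsilon)=\{y\in S_*:\ |\phi_y(t)-\phi_x(t)|\le\varepsilon\ \text{ for }1\le t\le T\}.$$
The belief $x$ is *$\varepsilon$-chaotic* for $\nu$ if there is a $\chi>0$ such that $\nu(B_T(x,\varepsilon))\le T^{-\chi}$ for arbitrarily large $T$.

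In the time variable $\log t$, which makes the dynamics autonomous, this is positivity of the local entropy of Brin and Katok (1983). For instance, let $\nu$ be an ergodic measure of positive entropy on a compact invariant set disjoint from $D_{22}$. By their theorem, $\nu$-almost every belief is $\varepsilon$-chaotic for some $\varepsilon$. Section 6 gives an example in which $\nu$ is Lebesgue measure.

**Theorem 5.1. Chaotic Solutions Cannot Be Approximated.** Let the game be nondegenerate, let $\varepsilon,\eta>0$, and put $\varepsilon'=\min(\varepsilon/3,\eta/(2L))$. For $\nu$-almost every $\varepsilon$-chaotic $x$ with $\liminf_t g(\phi_x(t))>\eta$, we have
$$\limsup_{t\to\infty}|\psi_h(t)-\phi_x(t)|\ge\varepsilon'$$
for every discrete path $\psi_h$, with any step size $h>0$ and any prior.

*Proof.* For each $x$ at which the conclusion fails, choose a discrete path witnessing this. Fix a small $\kappa>0$. By restarting that path at a late round, we may assume that:

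- its prior has mass at least $1/\kappa$;
- it always stays within $\varepsilon'$ of $\phi_x$;
- it is $(\eta/2)$-separated, since $g$ is $L$-Lipschitz.

Divide these $x$ into countably many sets $E$. On each, one exponent $\chi$ works in the definition above, the priors lie in one set of diameter $1$, and the step sizes lie in one interval $[h_0,(1+\kappa)h_0]$. It suffices to show $\nu(E)=0$.

Classify the points of $E$ by the first $\lceil T/h_0\rceil$ moves of their discrete paths. By Corollary 3.4 there are $O(T^{\chi/2})$ classes.

Let $x,y$ be in the same class. In each of these rounds the two discrete states differ by at most $1$, so their beliefs differ by $O(\kappa)$. The times $hm_s$ of this round on the two paths have ratio $1+O(\kappa)$, and so do the times of consecutive rounds. Every continuous solution satisfies
$$|\phi(t)-\phi(t')|\le4|\log(t/t')|.\tag{5.1}$$
Let $t_1\ge1$ bound the starting times of the chosen paths for $E$. If $\kappa$ was chosen small enough in terms of $\varepsilon$, then
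$$|\phi_x(t)-\phi_y(t)|\le2\varepsilon'+O(\kappa)\le\varepsilon\qquad(t_1\le t\le T).$$

By (5.1) and compactness, a further subdivision into a number of parts independent of $T$ gives the same inequality on $[1,t_1]$. So $E$ splits into $O(T^{\chi/2})$ classes, each contained in $B_T(x,\varepsilon)$ for every one of its members $x$. The set
$$E_i=\{x\in E:\ \nu(B_{2^i}(x,\varepsilon))\le2^{-\chi(i-1)}\}$$
therefore has measure $O(2^{-\chi i/2})$. Every point of $E$ lies in infinitely many $E_i$, so $\nu(E)=0$. ∎

## 6. SPECIFIC DYNAMICS: A CHAOTIC EXAMPLE

The preceding results might suggest that discrete paths are simple. We now show that they need not be. The construction inserts a tent map into a cycle of the type found by Shapley (1964). As in one-dimensional dynamics (Benedicks and Carleson, 1985), we study one orbit by varying a parameter.

The actions form six groups, indexed modulo $6$. Player 1 owns the even groups and player 2 the odd ones. Groups $1,2,4,5$ consist of one action each, denoted by the same number. For $k=0,3$, group $k$ consists of three actions $k^\circ,k^+,k^-$.

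Let $N_k$ be the total count of group $k$. For $k=0,3$, let $W_k$ be the count of $k^\circ$, and put $z_k=W_k/N_k$. Define
$$\tau_+(z)=0.025+1.9z,\qquad\tau_-(z)=1.925-1.9z,\qquad\tau=\min(\tau_+,\tau_-).$$
The tent map $\tau$ sends $[0,1]$ onto $[0.025,0.975]$.

Let $\beta$ be large and $\theta=\beta^{-10}$. Give every action of group $k$ the score
$$N_{k-1}-\beta N_{k+3}.$$
For $k=0,3$, add to the scores of $k^\circ,k^+,k^-$ respectively
$$0,\qquad\theta\bigl(\beta^{-3}N_{k+1}-N_{k+3}\tau_+(z_{k+3})\bigr),\qquad2\theta\bigl(\beta^{-3}N_{k+1}-N_{k+3}\tau_-(z_{k+3})\bigr).\tag{6.1}$$
These scores are linear in the opponent's counts, so they define a $5\times5$ game.

Let $\mathcal U$ be the open cube of games whose payoffs differ from these by less than $\beta^{-20}$. Let $V\subset S$ be the set of beliefs that put weight greater than $1-\beta^{-2}$ on each of $0^\circ$ and $1$.

**Theorem 6.1.** Let $\beta$ be sufficiently large.

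(a) For every nondegenerate game in $\mathcal U$ there is an $\varepsilon'>0$ such that, for Lebesgue-almost every $x\in V$, every discrete path of every step size satisfies
$$\limsup_{t\to\infty}|\psi_h(t)-\phi_x(t)|\ge\varepsilon'.$$

(b) Fix a prior $mx$ with $m\ge1$ and $x\in V$. In every game of $\mathcal U$ its path is separated, and the successive profiles form a concatenation of words from a fixed list of nine. For almost every game in $\mathcal U$ and every $\ell\ge1$, more than $3^\ell$ different blocks of $\ell$ consecutive words occur infinitely often.

Part (b) includes classical fictitious play with first moves $(0^\circ,1)$.

**Notation.** *Stage $k$* is a period in which groups $k-1$ and $k$ are played. The owner of group $k$ is its *holder*. A *cycle* consists of stages $2,\dots,7$, and its *word* $\sigma$ is its list of profiles.

Put $\|Z\|=|Z|+\beta|N_4|$. Let $\Omega$ be the set of states from which $(2,1)$ is played and which satisfy $\|Z\|\le3N_0$ and $N_0\ge1/2$. Direct substitution shows that $mx\in\Omega$ for $m\ge1$ and $x\in V$.

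Consider a run with velocity $v$ that starts at $\tilde Z$ and is ended by the comparison form $\alpha$. Its length is
$$-\frac{\alpha\cdot\tilde Z}{\alpha\cdot v}+\omega,$$
where $\omega=0$ in continuous time and $\omega\in[0,1]$ in discrete time. Once the list of profiles is fixed, every count during a cycle is thus a linear function of the initial state $Z$ and the vector $\omega$ of rounding errors. In formulas for counts and lengths, $O(\beta^p)$ denotes such a linear function bounded by $C\beta^p(\|Z\|+|\omega|)$, with $C$ an absolute constant.

**Lemma 6.2.** In every game of $\mathcal U$, either process started at $Z\in\Omega$ performs a cycle, with one of nine words $\sigma$, and reaches a state $Z'\in\Omega$. In the norm $\|\cdot\|$,
$$Z'=\beta^6\Lambda_\sigma Z+O(\beta^5).\tag{6.2}$$
Here $\Lambda_\sigma$ is a linear map, bounded independently of $\beta$, that depends only on the coordinates $N_0$ and $W_0$. It preserves $N_0$ and acts on $z_0$ by one of the four maps $\tau_\pm\circ\tau_\pm$. The whole trajectory is separated, with a constant depending only on $\beta$.

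*Proof.* Up to errors of order $\theta$, group $k$ pays $1$ against group $k-1$, pays $0$ against $k+1$, and pays $-\beta$ against $k+3$. By the improvement principle, the holder cannot leave group $k$ during stage $k$. The other player can leave group $k-1$ only for group $k+1$, and eventually does so. The stages therefore follow each other cyclically.

Equating the scores of groups $k-1$ and $k+1$ gives the length of stage $k$:
$$\ell_k=(1+\beta)N_{k-2}-\beta N_{k-4}-N_k+\omega.$$
The counts are taken at the start of the stage, and the coefficients are accurate to order $\beta^{-9}$. Let $\rho$ be the initial value of $N_0$. Initially $\beta N_4=O(1)$, and induction gives
$$\ell_k=\beta^{k-1}\rho+O(\beta^{k-2}),\qquad2\le k\le7.\tag{6.3}$$

Now let $k=3$ or $k=6$. During stages $k$ and $k+1$, the counts of group $k+3$ are constant, and $N_{k+3}=\beta^{k-3}\rho+O(\beta^{k-4})$. During stage $k$, the term $\beta^{-3}N_{k+1}$ in (6.1) is negligible. The holder therefore plays $k^\circ$, with an advantage of at least $0.02\,\theta N_{k+3}$ over $k^\pm$.

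During stage $k+1$, the quantity $u=\beta^{-3}N_{k+1}/N_{k+3}$ increases from $0$ to $1$, up to errors of order $1/\beta$. Relative to $k^\circ$, and in units of $\theta N_{k+3}$, the three scores are
$$0,\qquad u-\tau_+(z_{k+3}),\qquad2\bigl(u-\tau_-(z_{k+3})\bigr),\tag{6.4}$$
up to errors of order $\beta^{-7}$ in their values and slopes.

Since $0.025\le\tau\le0.975$, the player leaves $k^\circ$ well inside the stage. The rest of the stage is spent on $k^+$, on $k^-$, or on $k^+$ followed by $k^-$. The three possibilities in each half of the cycle give nine words.

The switches inside the group occur at $u\approx\tau_\pm$ and $u\approx2\tau_--\tau_+$. So each new count in group $k$ is $\beta^3$ times a fixed linear function of $(N_{k+3},W_{k+3})$, plus $O(\beta^{k-1})$. In particular,
$$N_k=\beta^3N_{k+3}+O(\beta^{k-1}),\qquad W_k=\beta^3N_{k+3}\tau_\pm(z_{k+3})+O(\beta^{k-1}).$$

At the end of the cycle, $N_1=\beta^6\rho+O(\beta^5)$. The counts of groups $2,\dots,5$ are $O(\beta^5)$, and so is $\beta N_4$. This proves (6.2). It also shows that $\|Z'\|/N_0(Z')$ is within $C/\beta$ of $2$, so $Z'\in\Omega$.

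It remains to check separation. The holder's advantage over other groups is at least half the time elapsed in the stage. The advantage within the holder's own group is at least a fixed multiple of the mass. By (6.3), the holder thus ends each stage with a lead proportional to the mass. Leads are Lipschitz, so half of this lead persists for a time proportional to the mass. From then on the new holder has a lead proportional to the mass. ∎

Through a game of $\mathcal U$ we now draw the line $G_\mu$ obtained by adding $\theta\mu$ to the payoffs of $0^\circ$ against the three actions of group $3$. This adds $\theta\mu N_3$ to its score. Let $J$ be the interval on which $G_\mu\in\mathcal U$. At the start of a cycle we write $\xi=Z/N_0$ and $z=z_0$.

**Lemma 6.3.** Consider two trajectories starting in $\Omega$, of one of the following kinds:

- continuous solutions in the same game, in which case put $e=0$;
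- discrete paths in $G_\mu$ and $G_{\mu'}$, with $e=|\mu-\mu'|>0$, both starting with $N_0\ge1/e$.

Let $d=|\Delta z|$ be their initial difference in $z$. Suppose that $\|\Delta\xi\|\le2d$, that $d\ge0.45e$, and that their first $p$ words agree. Then $d-0.4e\le3.5^{-p}$.

*Proof.* For a fixed word, $\mu$ enters only two switching equations. Its effect through the switch $4\to0^\circ$ carries the factor $\theta$ and is negligible. At the switch $0^\circ\to0^\pm$, it shifts the threshold in (6.4) by $c\mu$, where $c=1$ for $0^+$ and $c=1/2$ for $0^-$. The next run is shortened by the same amount. Hence
$$\partial Z'/\partial\mu=c\,\beta^6N_0\,(e_{0^\circ}-e_{0^\pm})+O(\beta^5).$$

Divide (6.2) by its $N_0$-component. On the convex set $\{N_0=1,\ \|\xi\|\le3\}$, the resulting map with $\omega=0$ is within $C/\beta$ of $\Lambda_\sigma$ in the $C^1$ sense. Rounding adds an error of at most $C/(\beta N_0)$, which is at most $Ce/\beta$ in the discrete case. The maps $\tau_\pm\circ\tau_\pm$ have slope $\pm3.61$. After one cycle, therefore,
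$$d'\ge3.61d-e-E,\qquad\|\Delta\xi'\|\le C(d+e)+E,\qquad E=\frac C\beta\bigl(\|\Delta\xi\|+e\bigr),$$
with $C$ absolute.

Suppose $d\ge0.45e$ and $\|\Delta\xi\|\le(4C+2)d$. For large $\beta$ we have $E\le0.1d$, and so
$$d'-0.4e\ge3.5\,(d-0.4e).$$
In particular $d'\ge d$, and $\|\Delta\xi'\|\le(4C+2)d'$. Both suppositions are thus preserved. Iterate $p$ times and use $0\le z\le1$. ∎

Number the cycles $0,1,2,\dots$, and let $\rho_n$ be the value of $N_0$ at the start of cycle $n$. By (6.2),
$$\beta^6/2\le\rho_{n+1}/\rho_n\le2\beta^6.\tag{6.5}$$

*Proof of Theorem 6.1(a).* Apply Lemma 6.3 on the segments of $V$ along which weight is moved from $0^\circ$ to $0^+$. By Fubini's theorem, the beliefs in $V$ with prescribed first $p$ words have volume $O(3.5^{-p})$.

Next we show that a sufficiently short interval of values of $z$ allows at most two words. By (6.4), the first half of the word changes only near two points. One is $1/2$. The other is $z_*=2.825/5.7\approx0.496$, where $2\tau_--\tau_+=1$. Near each of them there are two possibilities. The second half of the word depends in the same way on $\tau(z)$. Since $\tau>0.9$ near both points, at most one half is in doubt.

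Fix $x\in V$. At time $4\rho_n$ its solution is in stage $2$ of cycle $n$. Its belief then gives group $0$ the weight $1/4$, and both players have lead at least $1/4$.

Let another solution from $V$ be within a small $\varepsilon$ of $\phi_x$ at these times, for all $n<p$. At time $4\rho_n$ it is also in a stage $2$, its count $N_0$ lies between $\rho_n/2$ and $2\rho_n$, and its value of $z$ differs from that of $\phi_x$ by $O(\varepsilon)$. By (6.5) and induction, it is in its own cycle $n$. Its first $p$ words thus have at most $2^p$ possible values.

Let $\nu$ be Lebesgue measure on $V$. We have shown that
$$\nu\bigl(B_{4\rho_p}(x,\varepsilon)\bigr)=O\bigl((2/3.5)^p\bigr).$$
By (6.5), every $x\in V$ is $\varepsilon$-chaotic. Lemma 6.2 gives uniform separation, and Theorem 5.1 applies. ∎

*Proof of Theorem 6.1(b).* The first assertion is in Lemma 6.2. Fix a line $G_\mu$, and let $F$ be the set of $\mu\in J$ for which the first $p$ words are prescribed. We prove that
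$$\operatorname{Leb}(F)\le C'\,3.2^{-p},\tag{6.6}$$
where $C'$ depends on neither $p$ nor the words.

For $n\ge1$, an *$n$-class* is a maximal set of parameters with identical moves up to the start of the last stage of cycle $n-1$. There are finitely many $1$-classes.

Within an $n$-class, player 2's counts evolve identically during that last stage. The parameter affects only the round in which player 1 leaves $0^\circ$. So $\rho_n$ is constant on the class, and any two of its states at the start of cycle $n$ satisfy $\|\Delta\xi\|=2|\Delta z|$.

Before rounding, the time of leaving $0^\circ$ is the minimum of two affine functions of $\mu$. Their slopes are $\rho_n$ and $\rho_n/2$, up to relative errors of order $1/\beta$. Two parameters of the class at distance $e\ge100/\rho_n$ thus have $d=|\Delta z|\ge0.48e$. If both lie in $F$, Lemma 6.3 gives
$$8/\rho_n\le d-0.4e\le3.5^{-(p-n)}.$$
By (6.5), this is impossible when
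$$\rho_0\,(7\beta^6)^n\le3.5^p.\tag{6.7}$$
For such $n$, the set $F$ therefore meets each $n$-class in a set of diameter at most $100/\rho_n$.

On such a set, the round of leaving $0^\circ$ takes at most $103$ values. For each of them, the next move that depends on $\mu$ is the switch $4\to0^\circ$. Its unrounded time varies by at most $C\theta\beta^3<1$, so it takes at most two values. No other move depends on $\mu$ before the last stage of cycle $n$. The set thus meets at most $206$ of the $(n+1)$-classes.

By induction and (6.5),
$$\operatorname{Leb}(F)\le C''\,(412/\beta^6)^n$$
whenever (6.7) holds. Take the largest such $n$. The ratio $\log(\beta^6/412)/\log(7\beta^6)$ tends to $1$ as $\beta\to\infty$, so (6.6) follows for large $\beta$.

Finally, fix $\ell$, an integer $p_0$, and a list of at most $3^\ell$ blocks of length $\ell$. Consider the parameters for which all blocks of length $\ell$ after cycle $p_0$ belong to the list. By (6.6), for every $i$ they have measure at most
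$$9^{p_0}\,3^{\ell i}\,C'\,3.2^{-\ell i}.$$
They therefore form a null set. There are countably many choices of $\ell$, $p_0$ and the list. Fubini's theorem over the lines $G_\mu$ completes the proof. ∎

## 7. CONCLUSIONS

Over a bounded interval, and away from multiple ties, it matters little whether players who remember only frequencies revise continuously or in small steps. Over an infinite horizon it can matter greatly. In continuous time, a small change of belief shifts the next switch, and the shift can be amplified. In discrete time, the change has no effect until it alters a whole move. Along separated paths of nondegenerate two-player games, such occasions are too rare to produce entropy.

The two processes can then be unpredictable for different reasons. In almost every game of Section 6, continuous play is sensitive to the initial belief. Discrete play from a given start in $V$ also has positive entropy, yet it is insensitive to the prior in the strong sense of Theorem 4.1. Its complexity comes from the payoffs.

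Two cases remain open. Paths that accumulate on $D_{22}$, including those that converge to an equilibrium in which both players mix, are covered only through the term $r$ in Theorem 3.3. With three or more players the indifference surfaces are generally curved, and the argument based on (3.2) does not apply.

## References

Benaïm, M., J. Hofbauer and S. Sorin, "Stochastic Approximations and Differential Inclusions", *SIAM Journal on Control and Optimization* 44, 2005, 328–348.

Benedicks, M. and L. Carleson, "On Iterations of $1-ax^2$ on $(-1,1)$", *Annals of Mathematics* 122, 1985, 1–25.

Brin, M. and A. Katok, "On Local Entropy", in *Geometric Dynamics*, Lecture Notes in Mathematics 1007, Springer, 1983, 30–38.

Brown, G.W., "Iterative Solution of Games by Fictitious Play", in *Activity Analysis of Production and Allocation* (T.C. Koopmans, ed.), Wiley, New York, 1951.

Buzzi, J., "Piecewise Isometries Have Zero Topological Entropy", *Ergodic Theory and Dynamical Systems* 21, 2001, 1371–1377.

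Chirikov, B.V. and F. Vivaldi, "An Algorithmic View of Pseudochaos", *Physica D* 129, 1999, 223–235.

Cowan, S., *Dynamical Systems Arising from Game Theory*, Ph.D. thesis, University of California, Berkeley, 1992.

Gottinger, H.W., "Game Dynamics and Bounded Rationality".

Gutkin, E. and N. Haydn, "Topological Entropy of Polygon Exchange Transformations and Polygonal Billiards", *Ergodic Theory and Dynamical Systems* 17, 1997, 849–867.

Monderer, D. and A. Sela, "Fictitious Play and No-Cycling Conditions", discussion paper, 1997.

Robinson, J., "An Iterative Method of Solving a Game", *Annals of Mathematics* 54, 1951, 296–301.

Shapley, L.S., "Some Topics in Two-Person Games", in *Advances in Game Theory* (M. Dresher, L.S. Shapley and A.W. Tucker, eds.), Princeton University Press, 1964.

Sparrow, C., S. van Strien and C. Harris, "Fictitious Play in 3×3 Games: The Transition between Periodic and Chaotic Behaviour", *Games and Economic Behavior* 63, 2008, 259–291.

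van Strien, S. and C. Sparrow, "Fictitious Play in 3×3 Games: Chaos and Dithering Behaviour", *Games and Economic Behavior* 73, 2011, 262–286.
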